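# Universal Consistency of Localized Kernel Methods: The Critical Regularization in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

SVM-KNN predicts at a testing point by means of a support vector machine trained on the $k$ nearest neighbors of that point. Hable (2013) proved universal consistency when the regularization parameter is tied to the power $3/2$ of the distances to the neighbors. In this article, we determine how far this exponent can be raised, that is, how little regularization suffices. The answer depends on the dimension. For smooth kernels, the usual regression losses and a polynomially small lower bound on the parameter, every exponent is admissible on the line. The critical exponent is $4$ in the plane and $2$ in every dimension $d\ge3$. The exponents $4$ and $2$ are attained, and they cannot be improved for the least squares loss. If the inputs have a density, every exponent is admissible in every dimension. The results allow arbitrarily slow growth of $k$ and data-driven regularization parameters.

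**Keywords:** regularized kernel methods, localization, SVM-KNN, universal consistency, local polynomial fitting

## 1. Introduction

Supervised learning uses training data $(x_1,y_1),\dots,(x_n,y_n)$ to predict the output at a new input $\xi\in\mathbb R^d$. A regularized kernel method, such as a support vector machine (SVM), does so with one function and one regularization parameter for the entire input space. Following Bottou and Vapnik (1992), it can be made local by training it anew for every $\xi$ on nearby data. If these data are the $k_n$ nearest neighbors of $\xi$, one obtains the SVM-KNN of Zhang et al. (2006).

Hable (2013) proved that SVM-KNN is universally consistent if its regularization parameter is, up to a convergent factor,
$$\max\Big\{\lambda_n,\ \frac1{k_n}\sum_{\text{neighbors}}|x_i-\xi|^{\beta}\Big\},\qquad \beta=\tfrac32,$$
where $\lambda_n\to0$, $k_n/n\to0$ and $\lambda_n^{3/2}k_n/\sqrt n\to\infty$. The exponent $\beta$ decides what the local SVM can fit. Roughly speaking, a smooth kernel acts on a small ball of radius $R$ like a polynomial model in which the terms of degree $m$ cost a squared norm of order $R^{-2m}$; see Barthelmé et al. (2023) for this flat limit. For $\beta\le2$, the fit is therefore asymptotically constant, as in ordinary nearest neighbor prediction. The exponent $2m+2$ lets it use polynomials of degree $m$. We obtain the following answer to the question of which exponents preserve universal consistency.

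| dimension | admissible exponents | degree of the local fit |
|---|---|---|
| $d=1$ | every $\beta<\infty$ | arbitrary |
| $d=2$ | exactly $\beta\le4$ | $1$ |
| $d\ge3$ | exactly $\beta\le2$ | $0$ |

Sufficiency of $\beta=2$ is the elementary part. The main contributions are the consistency theorems beyond this exponent for $d\le2$ and the counterexamples in dimensions two and three.

Most later work on localized SVMs concerns a different method, in which the input space is divided into regions and one SVM serves a whole region. Consistency of that method is shown in Dumpert and Christmann (2018) and Köhler (2023), and rates are derived in Meister and Steinwart (2016) and Blaschzyk and Steinwart (2022). There, a small average loss on each region suffices. An SVM-KNN, however, is evaluated at a single point, and a small average loss on the neighborhood does not control this value. Closer to our setting is nearest neighbor Gaussian process regression, which corresponds to the least squares loss and a parameter of order $1/k_n$. Allison et al. (2026) study its consistency, for $k_n\propto n^\gamma$ with $\gamma<1/3$, and its rates under regularity assumptions on the model. For local polynomial fitting, universal consistency is known for modified estimates: Stone (1977) trims the local linear weights, and Kohler (2002) constrains the coefficients. Here, the method of Hable (2013) is left unchanged.

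Section 2 defines the method, and Section 3 states the results. Section 4 presents two finite configurations which explain the role of the dimension, and Section 5 concludes. The theorems are proved in the Appendix.

## 2. Setup: SVM-KNN

Let $\mathcal X\subset\mathbb R^d$ be open and $\mathcal Y\subset[-M,M]$ closed. Let $(X_i,Y_i)$, $i\le n$, be independent with distribution $P$ on $\mathcal X\times\mathcal Y$, and let $\mu$ be the distribution of $X_i$.

Distance ties are broken as in Hable (2013), by additional independent variables $U_i$ which are uniform on $(0,1)$. For a testing point $\zeta=(\xi,u)\in\mathcal X\times(0,1)$, order the data lexicographically by $(|X_i-\xi|,|U_i-u|)$, and let $I_{n,\zeta}$ consist of the first $k_n$ indexes. Put
$$R_{n,\zeta}=\max_{i\in I_{n,\zeta}}|X_i-\xi|,\qquad \rho_\beta=\frac1{k_n}\sum_{i\in I_{n,\zeta}}|X_i-\xi|^\beta .$$

Let $L:\mathcal Y\times\mathbb R\to[0,\infty)$ be a measurable loss, and let $K$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space $(H,\|\cdot\|)$. The regularization parameter $\Lambda_{n,\zeta}>0$ is a measurable function of $\zeta$ and of all the training data. Define
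$$f_{n,\zeta}=\arg\min_{f\in H}\ \frac1{k_n}\sum_{i\in I_{n,\zeta}}L\big(Y_i,f(X_i)\big)+\Lambda_{n,\zeta}\|f\|^2. \tag{1}$$
The prediction of SVM-KNN is $[f_{n,\zeta}(\xi)]_M$, where $[t]_a=\max\{-a,\min\{t,a\}\}$. The method is *consistent* for $P$ if its risk
$$\int_0^1\!\!\int L\big(y,[f_{n,(\xi,u)}(\xi)]_M\big)\,P(d(\xi,y))\,du$$
converges in probability to the infimum of the risk over all measurable predictors. It is *universally consistent* if this holds for every $P$. In probability statements involving $\zeta$, the testing point is drawn from $\mu\otimes\mathrm{Unif}(0,1)$ independently of the data.

## 3. Main Result

**Settings:** Let $k_n\to\infty$, $k_n/n\to0$, and $\Lambda_{n,\zeta}\to0$ in probability. Let $K$ be continuously differentiable with $K(x,x)>0$ for all $x$. Let $\sup_yL(y,0)<\infty$, and let every $L(y,\cdot)$ be convex with a minimizer in $[-M,M]$. Finally, assume that, for some $C_L<\infty$ and $q\in[0,1]$,
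$$|L(y,t)-L(y,t')|\le C_L(1+a^q)|t-t'|\qquad\forall\,y\in\mathcal Y,\ a>0,\ t,t'\in[-a,a]. \tag{2}$$

For exponents larger than $2$, three further assumptions are used.

- **(A1)** $K$ is infinitely differentiable.
- **(A2)** $\Lambda_{n,\zeta}\ge k_n^{-\kappa}$ for some $\kappa\in(0,\infty)$ and all large $n$.
- **(A3)** If $q>0$, then $L(y,t)\ge c|t|^{1+q}-C$ for some $c,C>0$. If $q=0$, then $\int L(y,t)P(dy|x)\to\infty$ as $|t|\to\infty$, for $\mu$-almost every $x$.

**Theorem 1** *In the above settings, assume that*
$$\rho_\beta/\Lambda_{n,\zeta}\quad\text{is bounded in probability.} \tag{3}$$
*Then SVM-KNN is consistent for $P$ in each of the following cases:*

*(a) $d$ is arbitrary and $\beta=2$;*

*(b) $d=2$, $\beta=4$, and (A1)–(A3) hold;*

*(c) $d=1$, $\beta\in(0,\infty)$ is arbitrary, and (A1)–(A3) hold;*

*(d) $d$ and $\beta\in(0,\infty)$ are arbitrary, $\mu$ has a Lebesgue density, and (A1)–(A3) hold.*

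For the least squares, absolute deviation, pinball, Huber and $\varepsilon$-insensitive losses, (A3) holds for every $P$. Hence (b) and (c), like (a), give universal consistency. For the hinge loss, (A3) means that $0<P(Y=1|x)<1$ almost everywhere.

Case (a) contains Theorem 1 of Hable (2013), because $\rho_2\le R_{n,\zeta}^{1/2}\rho_{3/2}$ and $R_{n,\zeta}\to0$ in probability. Our assumption of a minimizer in $[-M,M]$ is not stated there, but it is used in the proof of Lemma 8 of that article. Without it, no clipped predictor is universally consistent.

Theorem 1 does not require $k_n/\sqrt n\to\infty$. It also permits any selection rule, such as local cross-validation, to choose a parameter $\Lambda_{n,\zeta}\ge\max\{k_n^{-\kappa},c\rho_\beta\}$ which tends to zero. In (b)–(d), condition (3) only serves to bound Taylor remainders. It can therefore be dropped in (b) for the kernel $1+\langle x,x'\rangle$, and in (c) and (d) for every polynomial kernel.

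The next theorem shows that the exponents
$$\beta_2=4,\qquad \beta_d=2\quad(d\ge3)$$
are critical. Its assumption on $H$ holds for the Gaussian kernel.

**Theorem 2** *Let $d\ge2$, $k_n\to\infty$ and $k_n/n\to0$. Let $L$ be the least squares loss, $\{0,1\}\subset\mathcal Y$, and let $K$ satisfy (A1). Assume that, at some point of $\mathcal X$, every polynomial of degree at most $m=\beta_d/2$ is the $m$-th Taylor polynomial of an element of $H$. Let $\lambda_n>0$ satisfy $\liminf_n\lambda_n(n/k_n)^{\beta_d/d}=0$, and let*
$$\lambda_n\le\Lambda_{n,\zeta}\le C\lambda_n+\big(\varepsilon_n+\psi(R_{n,\zeta})\big)R_{n,\zeta}^{\beta_d}, \tag{4}$$
*where $\varepsilon_n\to0$ and $\psi(r)\to0$ as $r\to0$. Then SVM-KNN is inconsistent for some compactly supported $P$ under which $Y\in\{0,1\}$ is a function of $X$.*

This applies to $\max\{\lambda_n,\rho_\beta\}$ for every $\beta>\beta_d$, and even to $\max\{\lambda_n,\varepsilon_n\rho_{\beta_d}\}$. One may take $k_n\sim n^{0.95}$ and $\lambda_n=n^{-1/4}$, which satisfy Hable's growth condition. For deterministic parameters, the two theorems give an exact criterion.

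**Corollary 3** *Consider the least squares loss with $\{0,1\}\subset\mathcal Y$ and a Gaussian kernel. Let $k_n\to\infty$, $k_n/n\to0$, and let $\Lambda_{n,\zeta}=\lambda_n\to0$ satisfy (A2). For $d\ge2$, SVM-KNN is universally consistent if and only if*
$$\liminf_{n\to\infty}\ \lambda_n(n/k_n)^{\beta_d/d}>0 .$$
*For $d=1$, it is universally consistent whenever $\lambda_n\ge(k_n/n)^\beta$ for some $\beta$ and all large $n$.*

For the customary choice $\lambda_n\propto1/k_n$, the criterion reads $k_n=O(n^{2/3})$ in the plane and $k_n=O(n^{2/(d+2)})$ for $d\ge3$. On the line, $k_n\le n^{1-\varepsilon}$ suffices for any $\varepsilon>0$.

## 4. Two Illustrative Examples

Inconsistency arises if a small group of training points distorts the predictions at many testing points. We construct such situations for affine fits in $\mathbb R^3$ and for quadratic fits in $\mathbb R^2$.

A *configuration* is a finite set of weighted points with total weight $W>1$. It contains testing points $x_1,\dots,x_J$ and a signal point $z$. The label of $z$ is $1$, and all other labels are $0$. The *neighborhood* of $x_j$ is obtained by collecting weight $1$ in order of increasing distance from $x_j$. For every $J\ge2$, we find configurations with the following properties.

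- **(C1)** The last point collected is the only one at its distance from $x_j$, and only a proper part of its weight is used.
- **(C2)** The points $z,x_1,\dots,x_J$ have the same weight $w$, and $Jw\ge W/12$.
- **(C3)** The weighted least squares polynomial on the neighborhood of $x_j$ has value at least $1/13$ at $x_j$.

Both constructions use a parameter $T\to\infty$. If the design matrix, in a suitable basis, converges to a matrix of full column rank, then the fitted values converge too. In both limits, the distinct rows satisfy exactly one linear relation $\sum_vc_vg(v)=0$, and all points involved in it enter with weight $w$. The residual vector is then $c_zc/\sum_vc_v^2$, so the fitted value at $x_j$ is
$$-c_zc_{x_j}\Big/\sum\nolimits_vc_v^2. \tag{5}$$

**Affine fits in $\mathbb R^3$.** Let $z=(1,0,1)$ and, for $1\le j\le J$,
$$x_j=T^{2j}(1,j,0),\qquad v_j=T^{2j-1}(j+\tfrac12,-1,0).$$
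The origin has weight $1$. The points $z$, $x_j$, $x_j+v_j$ and $z+v_j$ have weight $w=1/(6J+2)$. Thus $W=3/2$, and (C2) holds.

A point $v$ is closer to $x_j$ than the origin if and only if $|v|^2<2\langle v,x_j\rangle$. For large $T$, this holds for $z$, for $z+v_j$, and for $x_i$ and $x_i+v_i$ with $i\le j$. All other nonzero points are strictly farther away. Indeed, those with index $i>j$ are too long, and for $i<j$,
$$\langle z+v_i,x_j\rangle=T^{2j}\big(1+T^{2i-1}(i+\tfrac12-j)\big)<0 .$$
This gives (C1). In coordinates with respect to the basis $x_j,v_j,z$, the points $x_i$ and $x_i+v_i$ with $i<j$ tend to the origin. The five distinct limiting rows have rank four, and their relation is
$$g(x_j+v_j)-g(x_j)-g(z+v_j)+g(z)=0 .$$
By (5), the fitted value tends to $1/4$. The configuration embeds in $\mathbb R^d$ for every $d\ge3$.

**Quadratic fits in $\mathbb R^2$.** Let $w=1/(4J+2)$ and $\epsilon_j=T^{j-J-1}$. The configuration consists of $z=(0,1)$ with weight $w$ and, for $1\le j\le J$:

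- the four points of $\mathcal R_j=\{T^{2j}/2,T^{2j}\}\times\{0,\epsilon_j\}$, each with weight $w$, among them $x_j=(T^{2j},0)$;
- the point $a_j=(-T^{-j-J-1},1+\epsilon_j)$ with weight $2w$;
- the point $b_j=(-T^{1-2j},0)$ with weight $4w$.

Thus $W=(10J+1)w$, and (C2) holds. Distances from $x_j$ are ordered like the values of $\Pi(v)=|v|^2-2T^{2j}v_1$. This function is negative on $\mathcal R_i$ for $i\le j$, and $\Pi(b_i)\to0$ for $i>j$. It tends to infinity on the other $\mathcal R_i$ and $b_i$. Moreover, $\Pi(z)=1$ and
$$\Pi(a_i)=1+(2+o(1))\,T^{-J-1}\big(T^i+T^{2j-i}\big).$$
The last expression is smallest for $i=j$, where it tends to $1$. Hence the points closer than $a_j$ have weight $(4J+1)w$, and half of $a_j$ is used. This gives (C1).

Put $s=v_1/T^{2j}$ and $t=v_2/\epsilon_j$, and use the basis $1,\ s,\ s^2,\ st,\ t(1-v_2),\ v_2^2$. The limiting rows are as follows.

| points | limiting row |
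|---|---|
| $\mathcal R_i$ for $i<j$, and $b_i$ for $i>j$ | $(1,0,0,0,0,0)$ |
| $\mathcal R_j$, where $(s,t)\in\{\frac12,1\}\times\{0,1\}$ | $(1,s,s^2,st,t,0)$ |
| $z$ | $(1,0,0,0,0,1)$ |
| $a_j$ | $(1,0,0,0,-1,1)$ |

These seven rows have rank six. If $g_{s,t}$ denotes the values on $\mathcal R_j$, their relation is
$$2g_{1/2,1}-2g_{1/2,0}-g_{1,1}+g_{1,0}-g(z)+g(a_j)=0 .$$
By (5), the fitted value at $x_j$ tends to $1/12$.

## 5. Conclusions

The regularization which SVM-KNN needs for universal consistency depends on the dimension. From dimension three on, the local fit has to be asymptotically constant. In the plane it may be affine, and on the line it may be a polynomial of any degree. The obstructions disappear if the inputs have a density.

Two questions are not settled here. Cases (b)–(d) of Theorem 1 do not cover the hinge loss if the label is deterministic on a set of positive probability. Furthermore, optimality of the exponents is proved for the least squares loss only.

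## Appendix A. Preparations

We write $k=k_n$, $p=k/n$, $V=k^{1/10}$, and omit the indexes of $I_{n,\zeta}$, $R_{n,\zeta}$, $\Lambda_{n,\zeta}$ and $f_{n,\zeta}$. The letters $c,C$ denote positive constants which do not depend on $n$ or on the points and indexes under consideration. Terms $o(\cdot)$ are uniform in the same sense, and $n$ is always large. The minimizer (1) is measurable in the data and $\zeta$: by strong convexity, it is a limit of near-minimizers taken from a countable dense subset of $H$.

**Fixed neighborhoods.** Let $B$ and $\bar B$ denote open and closed balls. Let $r(x)$ be the smallest radius with $\mu(\bar B(x,r(x)))\ge p$. This function is $1$-Lipschitz, and $\mu(B(x,r(x)))\le p$. Define $\bar r(x)$ in the same way with $p(1+k^{-1/4})$ in place of $p$. Let $P_x\le\mu/p$ be the probability measure on $\bar B(x,r(x))$ which equals $\mu/p$ on the open ball and is proportional to $\mu$ on the sphere.

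As in Hable (2013, Appendix A), let $I^\star$ index the training points in the initial segment of the lexicographic order which has probability $p$. Given $i\in I^\star$, the input $X_i$ has distribution $P_\xi$. Almost surely, one of $I$ and $I^\star$ contains the other. By Chebyshev's inequality, with probability tending to one,
$$\sharp(I\triangle I^\star)\le k^{3/5}\qquad\text{and}\qquad R\le\bar r(\xi). \tag{6}$$

**The conditional excess risk.** Define
$$\ell(z,t)=\int L(y,t)P(dy|z)-\min_s\int L(y,s)P(dy|z),$$
and abbreviate the function $z\mapsto\ell(z,g(z))$ by $\ell(g)$. Like $L$, the function $\ell$ is convex in $t$, bounded at $t=0$, and satisfies (2). Both are nonincreasing on $(-\infty,-M]$ and nondecreasing on $[M,\infty)$. By boundedness, consistency follows from
$$\ell\big(\xi,[f(\xi)]_M\big)\to0\quad\text{in probability.} \tag{7}$$

**A compact set.** By Lusin's theorem, there are compact sets $S\subset\mathcal X\cap\operatorname{supp}\mu$, of mass arbitrarily close to one, such that $\ell$ is continuous on $S\times\mathbb R$. In cases (b)–(d), we can also arrange the following properties, because the pointwise constants are measurable and almost everywhere finite.

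- **(S1)** Put $S_0=S$ if $q=0$, and $S_0=\mathcal X$ if $q>0$. There is a $T_0>M$ such that $\ell(z,t)\ge\max\{1,c|t|^{1+q}\}$ for $z\in S_0$ and $|t|\ge T_0$. This follows from (A3) and convexity.
- **(S2)** For $x\in S$ and $g\in H$ with $g(x)=0$, there is an $h\in H$ with $h(x)=0$, $\nabla h(x)=\nabla g(x)$ and $\|h\|\le C|\nabla g(x)|$. To see this, project $g$ onto the span of the representers of the value and the first derivatives at $x$.
- **(S3)** In case (d), $\mu(\bar B(x,s))\le Cs^d$ for all $x\in S$ and $s>0$.

By (S1), $\bar\ell=\min\{\ell,1\}$ is uniformly continuous on $S\times\mathbb R$ and Lipschitz in $t$ there.

We have $\sup_S\bar r\to0$. Besicovitch's density theorem gives $P_x(S^c)\to0$ for almost every $x\in S$; see Hable (2013, Lemma 6). On a compact neighborhood of $S$, the derivatives of order $s$ of any $g\in H$ are bounded by $C_s\|g\|$ if $K$ is $s$ times continuously differentiable (Steinwart and Christmann, 2008, Corollary 4.36).

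In Appendix B, all statements in probability are restricted to the event $\xi\in S$. Let $t^*$ be the smallest minimizer of $\ell(\xi,\cdot)$ in $[-M,M]$, and put $f^*=t^*K(\xi,\cdot)/K(\xi,\xi)$. Then $\|f^*\|\le C$, and $f^*=t^*+o(1)$ on $\bar B(\xi,\bar r(\xi))$. Comparing $f$ with the zero function gives $\Lambda\|f\|^2\le C$.

## Appendix B. Proof of Theorem 1

Case (a) is proved directly. The other cases are proved by contradiction. We show that testing points with poor predictions must form chains which run through many scales, and that such chains cannot exist under the assumptions of (b) or (c).

### B.1 Case (a)

Comparing $f$ with $f^*$ gives
$$\frac1k\sum_{i\in I}L(Y_i,[f(X_i)]_M)+\Lambda\|f\|^2\le\frac1k\sum_{i\in I}L(Y_i,t^*)+o_P(1).$$
By (3), the event $\|f\|^2\rho_2\le N$ has probability close to one if $N$ is large. Consider all vectors
$$v_i=s+g(X_i)-g(\xi),\qquad |s|\le V,\quad\|g\|^2\rho_2\le N .$$
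Given $\zeta$ and all $(X_i,U_i)$, their Rademacher average is at most $C(V+\sqrt N)/\sqrt k$ on the event (6). By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), $k^{-1}\sum_IL(Y_i,[v_i]_M)$ differs from its conditional expectation by $o_P(1)$, uniformly in $(s,g)$.

Apply this to $(t^*,0)$ and to $([f(\xi)]_V,f)$. For the second pair, $[v_i]_M=[f(X_i)]_M$ unless $|f(X_i)-f(\xi)|>V-M$. This happens for a fraction of at most $CN/(V-M)^2$ of the neighbors. Therefore,
$$\frac1k\sum_{i\in I}\ell(X_i,[f(X_i)]_M)+\Lambda\|f\|^2\le\frac1k\sum_{i\in I}\ell(X_i,t^*)+o_P(1).$$
By (6), the fraction of neighbors outside $S$ is $o_P(1)$. Hence the right side is $o_P(1)$. Now (3) yields
$$\frac1k\sum_{i\in I}|f(X_i)-f(\xi)|^2\le C\|f\|^2\rho_2=o_P(1).$$
The last two displays and continuity of $\ell$ on $S\times[-M,M]$ prove (7). ∎

### B.2 Reduction to a Deterministic Problem

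From now on, assume that (7) fails in one of the cases (b)–(d). Fix an integer $m\ge1$ with $2m+2\ge\beta$, where $m=1$ in case (b). Since $R\to0$ in probability, (3) holds with the exponent $2m+2$.

**Lemma 4** *There are $\eta\in(0,1)$, a set $S$ as in Appendix A, and $\delta=\delta_n\to0$ with the following property. For infinitely many $n$, there are a Borel set $E\subset S$ with $\mu(E)\ge\eta$ and a measurable family $(f_x)_{x\in E}$ in $H$ such that, for every $x\in E$:*

*(P1) $\ell(x,f_x(x))\ge\eta$ and $r(x)\ge k^{-\kappa/2}$.*

*(P2) $\int\ell([f_x]_V)\,dP_x\le\delta$.*

*(P3) $P_x\{z:\|f_x\|\,|z-x|^{m+1}>\delta\}\le\delta$.*

*(P4) Let $\tilde P_x$ be the restriction of $P_x$ to $\{|f_x|\le V\}$. Suppose that $f'\in H$, $\|f'\|\le\|f_x\|$, and $|f'-\chi f_x|\le\sqrt V$ on $\bar B(x,\bar r(x))$ for some $\chi\in[\frac12,1]$. Then*
$$\int\big(\ell(f_x)-\ell(f')\big)\,d\tilde P_x\le CV^{-1/2}.$$

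**Proof** Choose $\eta$ such that $\ell(\xi,[f(\xi)]_M)\ge\eta$ has probability at least $3\eta$ for infinitely many $n$, and let $\mu(S)\ge1-\eta$. We first show that, with probability tending to one,
$$\sup_{\|g\|\le k^\kappa}\Big|\frac1k\sum_{i\in I}L(Y_i,[g(X_i)]_{2V})-\iint L(y,[g(z)]_{2V})P(dy|z)P_\xi(dz)\Big|\le\frac CV. \tag{8}$$

Functions on a fixed ball whose derivatives up to order $s$ are bounded by $b$ have a uniform $\epsilon$-net of log-cardinality at most $C_s(b/\epsilon)^{d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By (A1), $s$ is arbitrary. Hence the class in (8) has a $1/k$-net near $\xi$ of log-cardinality at most $k^{1/10}$.

The clipped losses are bounded by $CV^2$ and are $CV$-Lipschitz. For one function and with $I^\star$ in place of $I$, Bernstein's inequality bounds the probability of a deviation larger than $1/V$ by $2\exp(-ck/V^6)=2\exp(-ck^{2/5})$. By (6), passing from $I^\star$ to $I$ costs at most $CV^2k^{-2/5}\le C/V$. A union bound proves (8).

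By (A2), both $f$ and $f^*$ belong to the class in (8). Comparing them gives
$$\int\ell([f]_{2V})\,dP_\xi+\Lambda\|f\|^2=o_P(1), \tag{9}$$
which yields (P2). On the event $r(\xi)<k^{-\kappa/2}$, we have $\|f\|r(\xi)\le\sqrt\Lambda\,\|f\|=o_P(1)$. Then $f$ is asymptotically constant on the support of $P_\xi$, and (9) gives $\bar\ell(\xi,f(\xi))=o_P(1)$. Thus (P1) holds with probability at least $2\eta-o(1)$.

For (P3), fix $\gamma\in(0,1)$, and let $\varrho$ be the smallest radius with $\mu(\bar B(\xi,\varrho))\ge(1-\gamma)p$. Then $P_\xi(\bar B(\xi,\varrho))\ge1-\gamma$. With probability tending to one, at least $\gamma k/2$ neighbors lie outside $B(\xi,\varrho)$. By (3) and (9),
$$\|f\|^2\varrho^{2m+2}\le(2/\gamma)\|f\|^2\rho_{2m+2}=o_P(1).$$

For (P4), put $f''=(1-V^{-1/2})f'$ and work on $\bar B(\xi,\bar r(\xi))$. Where $|f|\le V$, we have $|f''|\le2V$. Where $|f|>V$, the value $f''$ has the sign of $f$, and $V/3\le|f''|\le|f|$. Monotonicity of the loss outside $[-M,M]$ gives
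$$\big(L(y,f)-L(y,f'')\big)1_{\{|f|\le V\}}\le L(y,[f]_{2V})-L(y,[f'']_{2V})\le L(y,f)-L(y,f'').$$
The mean of the right side over the neighbors is nonpositive, because $\|f''\|\le\|f\|$. By (8), $\int(\ell(f)-\ell(f''))\,d\tilde P_\xi\le C/V$. Convexity gives $\ell(f'')\le\ell(f')+CV^{-1/2}$, and (P4) follows.

If $\delta_n\to0$ slowly enough, all four properties hold together with probability at least $\eta$. By Fubini's theorem, we can fix the training data and $u$ so that they hold on a set of inputs of mass at least $\eta$. ∎

The rest of the proof is deterministic, and $n$ runs through the sequence of Lemma 4.

### B.3 Cliques and Case (d)

Call a Borel set $Q\subset E$ a *clique* if $Q\subset B(x,r(x))$ for every $x\in Q$. Let $g_x$ be the Taylor polynomial of degree $m$ of $f_x$ at $x$.

**Lemma 5** *Every clique $Q$ of positive mass contains a point $x$ with*
$$\mu\{z\in Q:\ell(z,g_x(z))\ge\eta/2\}\ge c\,\mu(Q). \tag{10}$$
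*Furthermore, every clique satisfies $\mu(Q)\le C\delta p$.*

**Proof** Suppose that $x_1,\dots,x_N\in Q$ satisfy $\ell(x_l,g_{x_i}(x_l))<\eta/2$ for all $i\ne l$. Since $\operatorname{diam}Q=o(1)$, there is a constant $t_0$ with $\ell(z,t_0)<\eta/2$ on $Q$. By (P1), some convex combination $G_i$ of $g_{x_i}$ and $t_0$ satisfies $\ell(x_i,G_i(x_i))=\eta$. By convexity, $\ell(x_l,G_i(x_l))<\eta/2$ for $l\ne i$.

By (S1) and (2), the $N$ vectors $(G_i(x_l))_{l\le N}$ are bounded by $T_0$ and $c$-separated in the maximum norm. They lie in a subspace of dimension at most $\binom{m+d}{d}$. Comparing volumes gives $N<N_0$ for a constant $N_0$.

Thus, among any $N_0$ independent draws from $\mu(\cdot\,|Q)$, some ordered pair violates the supposition. A fixed pair does so with probability at least $N_0^{-2}$, and Fubini's theorem gives (10).

For this $x$, we have $P_x=\mu/p$ on $Q$. By (P3), $|f_x-g_x|\le C\delta$ outside a set of $P_x$-mass $\delta$. On the rest of the set in (10), $\bar\ell(f_x)\ge\eta/4$. By (P2), this rest has $P_x$-mass at most $4\delta/\eta$. Hence $\mu(Q)\le C\delta p$. ∎

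In case (d), (S3) gives $r\ge cp^{1/d}$ on $S$. Therefore $E$ is a union of at most $C/p$ cliques, and $\mu(E)\le C\delta$. This contradiction proves (d).

### B.4 Extraction of a Chain

The next lemma combines Vitali's selection procedure, a hierarchy of nets as in Har-Peled and Mendel (2006), and the cone argument of Stone (1977).

**Lemma 6** *There are Euclidean coordinates with origin in $S$, a number $a_0>0$, a Borel set $G\subset E$ and a measure $\nu$ such that*
$$\nu(\mathbb R^d)\le C,\qquad\nu(S^c)=o(1),\qquad\nu(G)\ge c,$$
*and such that every $x\in G$ has the following properties:*

*(i) $\nu=\mu/p$ on $\bar B(x,r(x))$;*

*(ii) the angle between $x$ and the positive first axis is at most $1/50$, and*
$$100a_0\le|x|<r(x)\le\bar r(x)\le|x|+a_0;$$

*(iii) $\ell(0,f_x(0))=o(1)$ and $\|f_x\|\,|x|^{m+1}=o(1)$.*

**Proof** *Step 1: shells.* Choose points $o\in E$ successively so that the balls $\bar B(o,r(o))$ are disjoint. Each time, take a radius at most twice the infimum of those still available. This ends with a set $O$ of at most $1/p$ points. For $x\in E$, the first chosen ball which meets $\bar B(x,r(x))$ has radius at most $2r(x)$. Hence $\operatorname{dist}(x,O)\le3r(x)$.

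Put $O_i=O$ for all sufficiently negative integers $i$. Inductively, let $O_i$ be a maximal subset of $O_{i-1}$ with mutual distances larger than $2^i$. Every point of $O$ is within $2^{i+1}$ of $O_i$. For $o\in O_i$, the *shell* of the pair $(o,i)$ is $\{z:2^{i+2}\le|z-o|<2^{i+3}\}$, and $i$ is its *level*.

Assign $x\in E\setminus O$ to $(o,i)$, where $i$ is minimal with $\operatorname{dist}(x,O_i)<2^{i+3}$ and $o$ is a nearest point of $O_i$. Then $x$ lies in the shell of $(o,i)$, and $3r(x)\ge\operatorname{dist}(x,O)\ge2^{i+1}$. The points assigned to one pair are therefore covered by $C$ cliques and have mass at most $C\delta p$.

For fixed $o$, the same bound holds for $o$ together with all points assigned to pairs $(o,i)$ with $2^i<r(o)$. Indeed, these points satisfy $|x-o|<8r(o)$ and $r(o)\le r(x)+|x-o|\le13r(x)$.

*Step 2: annuli.* Call $(o,i)$ *isolated* if no other point of $O_i$ is within $2^{i+5}$ of $o$. Of two points of $O_i$ at distance at most $2^{i+5}$, one belongs to $O_i\setminus O_{i+5}$. A given point does so for at most five values of $i$, and it has at most $C$ points of $O_i$ within that distance. Hence at most $C/p$ pairs are not isolated.

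The shells of isolated pairs are disjoint. To see this, let $z$ lie in those of $(o,i)$ and $(o',i')$, where $i'\le i$. A point of $O_i$ within $2^{i+1}$ of $o'$ is within $2^{i+5}$ of $o$, so it equals $o$. Thus $|o-o'|\le2^{i+1}\le|z-o'|$, which gives $i'\ge i-1$. Isolation of $(o',i')$ now gives $o=o'$, and then $i=i'$.

Call an isolated pair *regular* if $2^i\ge r(o)$ and its shell has mass at most $p/4$. At most $4/p$ isolated shells are heavier. The regular pairs thus form at most $C/p$ runs of consecutive levels with a common center. Cut each run into pieces of mass at most $p/2$, all but the last of which have mass larger than $p/4$. We obtain at most $C/p$ disjoint annuli $\{a\le|z-o|<a'\}$, where $a'\le\infty$. Each has mass at most $p/2$, and its *core* $B(o,a)$ has mass at least $p$.

Keep only the points of $E$ assigned to regular pairs, and omit the lowest eight and the highest two levels of each annulus. By Step 1, mass at least $\eta-C\delta$ remains. A remaining point satisfies $2^8a\le|x-o|<a'/4$ and $r(x)\le|x-o|+a$. Its ball $\bar B(x,r(x))$ lies in $B(o,a')$ and has mass at least $p$, so it meets the core. Hence
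$$r(x)>|x-o|-a. \tag{11}$$

*Step 3: sectors.* Divide the directions into $C$ Borel sets, each within the angle $1/100$ of an axis. This divides the annuli into at most $C/p$ sectors, each of mass at most $p/2$. Therefore at least $c/p$ sectors contain remaining points of mass at least $cp$.

Since a single level carries at most $C\delta p$, the remaining points of each such sector contain an inner part $F$ and a compact outer part $G$, both of mass at least $cp$, which are separated by eight levels. For $y\in F$ and $x\in G$, (11) gives
$$|x-y|\le|x-o|-|y-o|/2<r(x).$$
Thus $F\subset B(x,r(x))$. The ball $\bar B(x,|x-o|+a)$ contains both $F$ and the core, so that $\bar r(x)\le|x-o|+a$.

We claim that the compact sets $U=\bigcup_{x\in G}\bar B(x,r(x))$ of these sectors have bounded overlap. A point $z\in U$ lies in the annulus or in the core of the sector. The first case occurs for at most $C$ sectors. For the second case, fix an axis. In every sector concerned, choose a point of $G$ whose closed ball contains $z$, and let $x$ be the chosen point farthest from $z$. If $y$ lies in the inner part of any of these sectors, then $0<|y-z|\le|x-z|$, and the angle between $y-z$ and $x-z$ is less than $1/10$. Hence $|y-x|<|z-x|\le r(x)$. The disjoint inner parts thus lie in a set of mass at most $p$, and there are at most $C$ of them.

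It follows that $\sum\mu(U)\le C$. Since $S$ is closed and $\sup_Sr\to0$, also $\sum\mu(U\setminus S)=o(1)$. Some sector therefore satisfies $\mu(U)\le Cp$ and $\mu(U\setminus S)=o(p)$. Fix it, and let $\nu$ be the restriction of $\mu/p$ to $U$.

*Step 4: the origin.* By (P2), $\int_F\bar\ell(f_x)\,d\nu\le\delta$ for every $x\in G$. Hence some $y_0\in F$ satisfies $\int_G\bar\ell(y_0,f_x(y_0))\,\nu(dx)\le C\delta$. Remove from $G$ the points where this integrand exceeds $\sqrt\delta$. Take $y_0$ as origin and the axis of the sector as first axis, and put $a_0=2|y_0-o|$. Step 3 then gives (i) and (ii). Finally, $P_x(F)\ge c$, and $|y-x|\ge|x|/2$ for $y\in F$. So (P3) completes the proof of (iii). ∎

### B.5 Comparison with Almost Constant Functions

Let $\Gamma$ be the cone of nonzero vectors within the angle $1/2$ of the positive first axis. Put
$$t_j=(3/2)^j,\qquad Q_j=G\cap\{t_j\le|z|<t_{j+1}\},\qquad\nu_j=\nu(Q_j).$$
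If $x\in Q_j$, $z\in\Gamma$ and $|z|\le t_{j+1}$, then $|z-x|<|x|<r(x)$. In particular, $Q_j$ is a clique, and $\nu_j\le C\delta$. By (P1), at most $C\log k$ blocks $Q_j$ are nonempty.

In each block of positive mass, choose $x_j$ according to (10). Write $f_j$, $P_j$, $\tilde P_j$ for the objects belonging to $x_j$. Then $\bar B(x_j,\bar r(x_j))\subset\{|z|\le4t_j\}$ and
$$\tilde P_j\le P_j\le\nu,\qquad P_j=\nu\ \text{ on }\ \Gamma\cap\{|z|\le t_{j+1}\}. \tag{12}$$
By (10) and Lemma 6(iii),
$$\ell(f_j)\ge\eta/4\quad\text{on a subset of $Q_j$ of $\nu$-mass at least } c\nu_j. \tag{13}$$

Decompose $f_j$ orthogonally as
$$f_j=f_j^0+u_j,\qquad f_j^0=s_jK(0,\cdot)/K(0,0),\qquad s_j=f_j(0).$$
Then $u_j(0)=0$ and $|s_j|\le T_0$. On $\{|z|\le4t_j\}$, we have $f_j^0=s_j+o(1)$ and, by Lemma 6(iii),
$$\ell(f_j^0)\le Ce,\qquad\text{where } e=1_{S^c}+\epsilon_n$$
for a suitable sequence $\epsilon_n\to0$. Note that $\int e\,d\nu=o(1)$. Let $\pi_j$ be the Taylor polynomial of degree $m$ of $u_j$ at $0$, and define
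$$\sigma_j(z)=(|z|/t_j)^{1/2}\,1_{\{|z|\le4t_j\}}.$$
Then $\sum_j\sigma_j\le C$, and Lemma 6(iii) gives
$$|u_j-\pi_j|\le o(1)\,\sigma_j^2\qquad\text{on }\{|z|\le4t_j\}. \tag{14}$$

We now thin out the blocks in four steps.

1. Discard those with $\nu_j\le(\log k)^{-2}$ or $\nu_j^2\le a_0/t_j$. Their total mass is at most $C/\log k+C\sqrt\delta\sum_j(a_0/t_j)^{1/4}=o(1)$.
2. Remove from each $Q_i$ the points where $|f_j|>V$ for some $j\ge i$. By (12), (P2) and (S1), they have mass at most $C(\log k)/V=o(\nu_i)$. So (13) remains true, and we keep the notation $Q_i,\nu_i$.
3. We have $\sum_j\int\sigma_j\,d\nu\le C$ and $\sum_j\int\sigma_j\sqrt e\,d\nu=o(1)$. By Markov's inequality, discarding at most half of the mass ensures (16) below.
4. Keep only the heaviest residue class of indexes modulo $4$.

From now on, all indexes belong to the remaining set $\mathcal J$. We have $t_j\ge5t_i$ for $i<j$, and $\tilde P_j=\nu$ on $Q_i$ for $i\le j$. Furthermore,
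$$\sum_j\nu_j\ge c,\qquad\nu_j=o(1),\qquad V^{-1/2}+a_0/t_j=o(\nu_j), \tag{15}$$
$$\int\sigma_j\,d\nu\le C\nu_j,\qquad\int\sigma_j\sqrt e\,d\nu=o(\nu_j). \tag{16}$$

On $\{|z|\le4t_j\}$, define $\Delta_j=\ell(f_j)-\ell(f_j^0+u_j/2)$. Convexity gives
$$\ell(f_j)\le2\Delta_j+Ce. \tag{17}$$
Fix a large constant $T_1$. Where $|u_j|\le T_1$, we have $|\Delta_j|\le C|u_j|$. Where $|u_j|>T_1$, monotonicity gives $\Delta_j\ge0$, and (S1) and (17) give
$$\Delta_j\ge\max\{1,c|u_j|\}\qquad\text{on }S_0\cap\{|u_j|>T_1\}. \tag{18}$$
Hence $\Delta_j^-\le C\min\{e,\phi(u_j)\}$, where
$$\phi(v)=\min\{|v|,(2T_1-|v|)^+\}.$$
This function is bounded and $1$-Lipschitz. Put
$$D_j=\int\Delta_j^+\,d\tilde P_j,\qquad A_j=\int\phi(u_j)\,d\tilde P_j.$$
By (P4) and (15), $\int\Delta_j\,d\tilde P_j\le o(\nu_j)$. Together with (13) and (17), this yields
$$c\nu_j\le D_j\le C\int\min\{e,\phi(u_j)\}\,d\tilde P_j\le CA_j\le C. \tag{19}$$
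From (14), (16), (18) and (19), we also obtain
$$\sum_{i\le j}\int_{Q_i}|\pi_j|\,d\nu\le A_j+CD_j+o(\nu_j)\le CA_j. \tag{20}$$
Finally, (16) implies, for $N\ge2$,
$$\int_{|z|\le t_i/N}\frac{|z|}{t_i}\,d\nu\le CN^{-1/2}\nu_i. \tag{21}$$

**Lemma 7** *Let $\mathcal J^*\subset\mathcal J$, and let real numbers $b_j$ satisfy $\sum_{j\in\mathcal J^*}\phi(b_jv)^{1/2}\le C$ for all $v\in\mathbb R$. Suppose that, for every $N\ge2$, there are a measurable function $\omega$ and radii $\varrho_j\le t_j$ such that*
$$\int_{|z|\le\varrho_j}|\pi_j-b_j\omega|\,d\nu\le CN^{-1/2}A_j\qquad\forall\,j\in\mathcal J^*, \tag{22}$$
*and such that no point lies in more than $C\log N$ of the rings $Z_j=\{\varrho_j<|z|\le4t_j\}$. Here $C$ does not depend on $N$. Then $\sum_{j\in\mathcal J^*}D_j=o(1)$.*

**Proof** Fix $N$. By (14), (16) and (19), inequality (22) also holds for $u_j$ in place of $\pi_j$ if $n$ is large. Hence
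$$A_j\le\int\phi(b_j\omega)\,d\nu+C\nu(Z_j)+CN^{-1/2}A_j .$$
For large $N$, summation gives $\sum_{\mathcal J^*}A_j\le C\log N$. In the same way, (19) gives
$$D_j\le C\int\sqrt{e\,\phi(b_j\omega)}\,d\nu+C\int_{Z_j}e\,d\nu+CN^{-1/2}A_j.$$
Thus $\limsup_n\sum_{\mathcal J^*}D_j\le CN^{-1/2}\log N$. Now let $N\to\infty$. ∎

### B.6 The Line: Case (c)

Let $\mathcal J^*$ be $\mathcal J$ without its $m-1$ smallest elements. For $j\in\mathcal J^*$, let $j_1<\dots<j_m=j$ be consecutive elements of $\mathcal J$. Put $b_j=0$ and $\varrho_j=t_{j_1}/N$. The rings $Z_j$ overlap at most $m+C\log N$ times.

Take any nodes $y_l\in Q_{j_l}$. They are positive, and $y_{l+1}\ge3y_l$. Since $\pi_j(0)=0$, Lagrange interpolation gives, for $|z|\le\varrho_j$,
$$|\pi_j(z)|\le\sum_{l=1}^m|\pi_j(y_l)|\,\frac{|z|}{y_l}\prod_{l'\ne l}\frac{|z-y_{l'}|}{|y_l-y_{l'}|}\le3^{m-1}\sum_{l=1}^m\frac{|z|}{t_{j_l}}\,|\pi_j(y_l)|.$$
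Average each $y_l$ over its block and integrate over $z$. By (20) and (21), this proves (22). Lemma 7 gives $\sum_{\mathcal J^*}D_j=o(1)$, which contradicts (15) and (19). ∎

### B.7 The Plane: Case (b)

Here $\pi_j$ is linear. Put $\Theta_j=t_j|\nabla\pi_j|$ and $b_j=\partial\pi_j/\partial z_2$. Let $v_j$ be the barycenter of $Q_j$ under $\nu$. We find two fits with almost the same intercept and almost the same slope $b_j$, and use one of them to improve the other.

*Step 1: the fits are steep across the chain.* By (14), $|u_j|\le(\Theta_j+1)\sigma_j^2$ on $\{|z|\le4t_j\}$. Hence (16) and (19) give
$$c\nu_j\le C\int\sqrt{e|u_j|}\,d\tilde P_j\le(\Theta_j+1)^{1/2}\,o(\nu_j).$$
Thus $\min_j\Theta_j\to\infty$. Since $\phi(v)\le C|v|^{1/2}$, we also have $A_j\le C\Theta_j^{1/2}\nu_j$. By (20),
$$|\pi_j(v_j)|\le C\Theta_j^{1/2}=o\big(|\nabla\pi_j|\,|v_j|\big).$$
The zero line of $\pi_j$ is therefore within the angle $1/25$ of the first axis. In particular, $b_j\ne0$, and (14) gives
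$$|u_j|\ge\tfrac14\Theta_j\sigma_j^2\qquad\text{outside }\Gamma\cup(-\Gamma). \tag{23}$$

*Step 2: two similar fits.* Fix $\gamma\in(0,1)$. Divide $\mathcal J$ into classes according to
$$\big(\operatorname{sign}b_j,\ \lfloor\gamma^{-1}\log|b_j|\rfloor,\ \lfloor s_j/\gamma\rfloor\big),$$
and let $\mathcal J^*$ consist of the largest index of each class. Summing geometric series shows that $\sum_{\mathcal J^*}\phi(b_jv)^{1/2}\le C_\gamma$ for all $v$.

Put $\varrho_j=t_j/N$, so that the rings $Z_j$ overlap at most $C\log N$ times. For $z\in\mathbb R^2$, let $i$ be the smallest index in $\mathcal J$ with $|z|\le\varrho_i$, and define $\omega(z)$ by
$$z=\frac{z_1}{v_{i,1}}\,v_i+\big(0,\omega(z)\big).$$
If there is no such index, put $\omega(z)=0$. For $|z|\le\varrho_j$, we have $i\le j$ and
$$|\pi_j(z)-b_j\omega(z)|\le\frac{2|z|}{t_i}\,|\pi_j(v_i)|\le\frac{2|z|}{t_i\nu_i}\int_{Q_i}|\pi_j|\,d\nu.$$
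By (20) and (21), this proves (22). Lemma 7 gives $\sum_{\mathcal J^*}D_j=o(1)$. By (15) and (19), it follows that $\sum_{i\notin\mathcal J^*}\nu_i\ge c$.

Let $j(i)\in\mathcal J^*$ represent the class of $i$. Then
$$\sum_{i\notin\mathcal J^*}\int\sigma_i\Delta_{j(i)}^+\,d\tilde P_{j(i)}\le C\sum_{j\in\mathcal J^*}D_j=o(1).$$
Hence there are $i<j$ in the same class with
$$\int\sigma_i\Delta_j^+\,d\tilde P_j=o(\nu_i). \tag{24}$$
Fix this pair. Below, the constants $c,C$ do not depend on $\gamma$, and all pointwise statements refer to $\{|z|\le4t_i\}$.

*Step 3: a competitor for $f_i$.* The function $(b_i/b_j)u_j-u_i$ has a gradient of the form $(\alpha,0)$ at the origin. By (S2), there is an $h\in H$ with
$$h(0)=0,\qquad\|h\|\le C|\alpha|,\qquad h(z)=\alpha z_1+O(|\alpha|\,|z|^2).$$
The remainder is $o(1)$, by Lemma 6(iii) and $|\alpha|\le C(\|f_i\|+\|f_j\|)$. Therefore $f_i+h=s_i+(b_i/b_j)u_j+o(1)$. Since $i$ and $j$ are in the same class,
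$$|f_i+h-f_j|\le2\gamma(1+|u_j|). \tag{25}$$

Put $\tau=1/\max\{1,|\alpha|t_i\}$. Then $|\tau h|\le C\sigma_i^2$ and $\|\tau h\|\le C/t_i$, whereas $\|u_i\|\ge c\Theta_i/t_i$. In view of (23), there is a constant $C_1$ such that $\vartheta=C_1/\Theta_i=o(1)$ satisfies
$$\|\tau h\|\le\vartheta\|u_i\|,\qquad|\tau h|\le\vartheta|u_i|\ \text{ outside }\Gamma\cup(-\Gamma).$$
Define
$$f'=f_i^0+(1-\vartheta)(u_i+\tau h).$$
By orthogonality, $\|f'\|\le\|f_i\|$. Moreover, $|f'-(1-\vartheta)f_i|\le C$. So (P4) and (15) give
$$\int\big(\ell(f')-\ell(f_i)\big)\,d\tilde P_i\ge-o(\nu_i). \tag{26}$$

Shrinking is cheap. Indeed, for $|v|\le C\Theta_i\sigma_i^2$ and $0\le\vartheta'\le2\vartheta$, convexity and boundedness of $f_i^0$ give
$$\ell\big(f_i^0+(1-\vartheta')v\big)-\ell(f_i^0+v)\le\vartheta'\big(\ell(f_i^0)-\ell(f_i^0+v)\big)\le C\vartheta\min\{1,|v|\}\le C\Theta_i^{-1/2}\sigma_i.$$
By (16), the right side has integral $o(\nu_i)$. Outside $\Gamma\cup(-\Gamma)$, we have $f'=f_i^0+(1-\vartheta')u_i$ with some $\vartheta'=\vartheta'(z)\in[0,2\vartheta]$, and we apply the bound with $v=u_i$. Inside, we apply it with $v=u_i+\tau h$. Thus (26) implies
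$$\int_{\Gamma\cup(-\Gamma)}\Xi\,d\tilde P_i\ge-o(\nu_i),\qquad\text{where }\ \Xi=\ell(f_i+\tau h)-\ell(f_i). \tag{27}$$

*Step 4: the cost of the change.* We have three bounds:
$$\Xi\le C(1+|u_i|^q)\sigma_i^2,\qquad\Xi\le C(1+|u_j|)\sigma_i^2,\qquad\Xi\le\tau\big(\ell(f_i+h)-\ell(f_i)\big). \tag{28}$$
The first follows from (2), and the third from convexity. The second follows from (2), (25) and the convexity inequality $\Xi\le\ell(f_i+h)-\ell(f_i+h-\tau h)$. We integrate $\Xi^+$ with respect to $\tilde P_i$ over five regions. By (12), $\tilde P_i\le P_j$ on $\Gamma$.

1. On $-\Gamma$, we have $|z-x_i|\ge|x_i|+|z|/2$. By Lemma 6(ii), only points with $|z|\le2a_0$ matter. By (18), $|u_i|^q\le C(1+\Delta_i^+)$. So the first bound contributes at most $C(1+D_i)a_0/t_i=o(\nu_i)$.
2. On $\Gamma\setminus S_0$, we have $q=0$ and $e\ge1$. The first bound and (16) give $o(\nu_i)$.
3. The set $\Gamma\cap S_0\cap\{|f_j|>V\}$ has mass at most $CV^{-1-q}$, by (P2) and (S1). Since $|f_i|\le V$ holds $\tilde P_i$-almost everywhere, the first bound contributes at most $C/V=o(\nu_i)$.
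4. On $\Gamma\cap S_0\cap\{|f_j|\le V,\ |u_j|>T_1\}$, the second bound and (18) give $\Xi\le C\sigma_i\Delta_j^+$. By (24), the contribution is $o(\nu_i)$.
5. On $\Gamma\cap S_0\cap\{|u_j|\le T_1\}$, it follows from (17) and (25) that
$$\ell(f_i+h)\le C(\Delta_j^++e+\gamma). \tag{29}$$
The geometric mean of this bound and the second bound in (28) gives $\Xi^+\le C\sigma_i(\Delta_j^++e+\gamma)^{1/2}$. By (16), (24) and the Cauchy–Schwarz inequality, the contribution is at most $C\sqrt\gamma\,\nu_i+o(\nu_i)$.

*Step 5: the gain.* On $Q_i$, we have $\sigma_i\ge1$, $e=o(1)$ and $\tilde P_i=\tilde P_j=\nu$. By (24), $\Delta_j^+\le\gamma$ on $Q_i$ outside a set of mass $o(\nu_i)$. At these points, $|u_j|\le T_1$ by (18). If $\gamma$ is small, (29) then gives $\ell(f_i+h)\le\eta/8$, and hence $|f_i+h|\le T_0$.

By (13), a subset of these points of mass at least $c\nu_i$ also satisfies $\ell(f_i)\ge\eta/4$. On this subset, (S1) and $|h|\ge|\alpha|t_i/2$ give
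$$\ell(f_i)-\ell(f_i+h)\ge\tfrac12\ell(f_i)\ge c(1+|f_i|)\ge c\max\{1,|h|\}\ge c/\tau.$$
By the third bound in (28), $\Xi\le-c$ there. Together with Step 4,
$$\int_{\Gamma\cup(-\Gamma)}\Xi\,d\tilde P_i\le\big(-c+C\sqrt\gamma+o(1)\big)\nu_i.$$
For small $\gamma$, this contradicts (27). The proof of Theorem 1 is complete. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2** The Gram matrix of the derivative functionals of order at most $m$ is continuous and is invertible at the given point. Hence there is a closed cube in $\mathcal X$ at whose points every polynomial of degree at most $m$ is the Taylor polynomial of an element of $H$, with norm bounded by a constant times the largest coefficient. Give this cube mass $1$, and put $n_0=1$.

*Construction of stage $s$.* Suppose that finitely many disjoint closed cubes with positive masses are given. Fix the configuration of Section 4 for fits of degree $m$, with $J=2^{s+1}n_{s-1}$. Let $n$ run through a sequence along which $\lambda_n=o(p^{2m/d})$. Let $h=h_n$ be such that $h/\lambda_n^{1/(2m)}$ tends to infinity so slowly that
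$$h=o(p^{1/d}),\qquad\lambda_n=o(h^{2m}),\qquad h^{2m+2}=o(\lambda_n). \tag{30}$$

In the interior of each cube of mass $\pi$, place $\lfloor\pi/(Wp)\rfloor$ copies of the configuration, scaled by $h$. Keep them at distance at least $cp^{1/d}$ from each other and from the boundary. Share $\pi$ equally among the copies, and within a copy in proportion to the weights. A point of weight $w'$ thus receives mass $w'p(1+o(1))$. Replace each point by a cube of side $h^{m+1}$ centered at it. These are the cubes of stage $s$. The *type* of such a cube is the corresponding point of the configuration.

*The prediction at stage $s$.* Consider any input distribution with these masses. Let $\xi$ lie in a cube of type $x_j$, and suppose that the training points in its copy carry the labels of the configuration. With probability tending to one, the number of training points in every cube of this copy is within $k^{3/5}$ of its mean. In this event, (C1) shows that the neighbors of $\xi$ lie exactly in the cubes of the neighborhood of $x_j$, in proportions which converge to its weights. In particular, $R\le Ch$, and (4) gives $\Lambda=o(h^{2m})$.

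For $g\in H$, let $\mathsf Tg$ be its Taylor polynomial of degree $m$ at the center of the cube of $\xi$, written in the coordinates of the unscaled configuration. On the cube of type $v$ in this copy,
$$|g-\mathsf Tg(v)|\le C\|g\|h^{m+1}.$$
Choose $g_0\in H$ such that $\mathsf Tg_0$ is a least squares polynomial of the neighborhood and $\|g_0\|\le Ch^{-m}$. Then $\Lambda\|g_0\|^2=o(1)$. The displayed error is $o(1)$ for $g_0$. It is also $o(1)$ for $f$, by $\lambda_n\|f\|^2\le1$ and (30).

Comparing $f$ with $g_0$ in (1) now shows that $\mathsf Tf$ is bounded on the neighborhood and that its weighted squared error exceeds the minimum by $o(1)$. By Pythagoras' theorem, $\mathsf Tf(x_j)-\mathsf Tg_0(x_j)\to0$. So (C3) gives $f(\xi)\ge1/14$ for large $n$.

None of these estimates depends on the distribution within the cubes. Fix $n=n_s>n_{s-1}$ so large that they hold and that the event on the counts has probability at least $1-2^{-s}$. This completes stage $s$.

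*The distribution.* The nested cubes define a probability measure $\mu$ under which the types at different stages are independent. Let $Y=1$ if $X$ has the signal type at some stage, and $Y=0$ otherwise. The minimal risk is zero.

By (C2), the signal type has probability at most $2^{-s-1}/n_{s-1}$ at stage $s$. Hence, with probability at least $1-2^{-s}$, none of the $n_s$ training points has the signal type after stage $s$. With probability at least $1/24$, the testing point has one of the types $x_j$ at stage $s$ and never has the signal type. If both events occur, its label is $0$, and the training points in its copy carry the labels of the configuration.

The expected risk at $n_s$ is therefore at least $(1/24-2^{1-s})/196$. Since the risk is bounded, it does not converge to zero in probability. ∎

**Proof of Corollary 3** Necessity follows from Theorem 2. For sufficiency, cover a compact set by grid cubes of diameter $Np^{1/d}$. For large $n$, those of mass less than $2p$ have total mass at most $CN^{-d}$. Each of the other cubes contains $k$ training points with probability tending to one, uniformly. Hence $R/p^{1/d}$ is bounded in probability. The assumed lower bounds on $\lambda_n$ thus imply (3), and Theorem 1 applies. ∎
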